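# Stopping Rules and Equilibrium without Full Reimbursement in Conferences under KL Acceptance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the conference model of Tang and Ogaku (2026), players buy information, and a mediator then leads them to consensus subject to a Kullback–Leibler acceptance rule. Tang and Ogaku prove that the acquisition game has a pure-strategy Nash equilibrium when the planner reimburses the mediator's entire conference cost. We treat every retained cost share $\lambda\in[0,1]$, under their standing assumptions of positive, continuous tolerances and a fully receptive mediator. In every economy, the planner can commit to extra meetings, held only off the equilibrium path, that make one pure profile an equilibrium for all $\lambda$. If the planner may only randomize at exact ties in the stopping test, a suitable tie rule yields an equilibrium for each $\lambda$, which is pure when tolerances are constant. Two examples show that these qualifications are needed. With the original stopping rule, a five-player, two-state economy has no equilibrium, pure or mixed, at any $\lambda>0$. For each $\lambda>0$, a two-player economy with endogenous tolerance has no sufficiently accurate pure approximate equilibrium under any tie rule.

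## 1 Introduction

A group that must agree on an action needs its members both to learn about the state and to listen to one another. When members reject opinions far from their own, agreement takes a series of meetings, and someone must pay for them. The allocation of this cost affects what the members choose to learn.

Tang and Ogaku (2026) model this interaction. Each player chooses a costly experiment, which determines the distribution of the player's initial belief and a tolerance for disagreement, measured by Kullback–Leibler (KL) divergence. A mediator meets the other players in turn until all beliefs are close enough for a final conference to produce consensus. The mediator retains a share $\lambda$ of the conference cost, and a planner pays the rest.

Their main existence result, Proposition 2 of their paper, gives a pure-strategy equilibrium at $\lambda=0$, where the game has a weighted potential. For $\lambda>0$ they prove existence when information is so expensive that nobody buys it, and they give a criterion for a particular equilibrium to survive. General existence is left unresolved. The potential argument no longer applies, the mediator's payoff jumps with the number of meetings, and a nonmediator's payoff need not be concave in that player's experiment.

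We show that the answer depends on the stopping rule, which the planner chooses. With the original rule, the extension to $\lambda>0$ is false. It becomes true after a change that is never used in equilibrium and never alters the collective decision.

**Related work.** The opinion dynamics descend from DeGroot (1974) and Hegselmann and Krause (2002). The model, its basic regularity, and the potential at $\lambda=0$ are due to Tang and Ogaku (2026), who build on Monderer and Shapley (1996).

Our off-path construction applies an idea from contracting for information. Rappoport and Somma (2017) study incentives that depend on the realized posterior, and Whitmeyer and Zhang (2022) work with affinely independent posteriors and supporting hyperplanes. Here the only instrument is nonnegative delay, and none may occur in equilibrium. The description of optimal experiments by hyperplanes is standard (Kamenica and Gentzkow 2011; Caplin, Dean and Leahy 2022).

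Treating the tie rule as part of the solution is the idea of Simon and Zame (1990); see also Jackson et al. (2002). Our rule must depend on realized beliefs instead of the strategy profile, so we construct it directly. In general games, discontinuities can destroy mixed equilibria (Sion and Wolfe 1957), and small departures from a potential can destroy pure ones (Candogan, Ozdaglar and Parrilo 2013). Our examples obtain nonexistence within the conference model, with its quadratic loss and Shannon information cost.

**Our contribution and paper organization.** We make three contributions.

1. We extend pure-strategy existence from $\lambda=0$ to all $\lambda\in[0,1]$, using a protocol that coincides with the original one on the equilibrium path (Proposition 1). The planner needs commitment and knowledge of the primitives.
2. We prove existence for every $\lambda$ when the stopping test is only slightly randomized, or randomized only at exact ties, and approximate existence when it is unchanged. Only nonmediators with variable tolerance may need to mix (Proposition 2). With constant tolerances and a no-tie condition, the unchanged game has an exact pure equilibrium for all small $\lambda$ (Proposition 3).
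3. We show that, in general, some change to the stopping rule is necessary (Proposition 4), and that tie rules cannot remove the need for mixing (Proposition 5).

Sections 2 and 3 describe the conferences and the acquisition game. Section 4 states the existence results, Section 5 gives the examples, and Section 6 discusses open questions. All proofs are in the Appendix.

## 2 Model

**Preliminaries.** There are $n\ge2$ players and $\tau\ge2$ states. State $k$ has prior probability $p_k>0$ and payoff value $x_k$, and $X$ denotes the realized value. For a fixed $0<\varepsilon<\min_kp_k$, beliefs lie in
$$K=\Big\{\rho\in\mathbb R^\tau:\ \sum_k\rho(k)=1,\ \rho(k)\ge\varepsilon\text{ for all }k\Big\}.$$
Write $D(u\|v)=\sum_ku(k)\log(u(k)/v(k))$. Player $i$, holding belief $v$, accepts $u$ when $D(u\|v)\le\eta_i$. For a list $q$ of beliefs, put
$$d(q)=\max_{a,b}D(q_a\|q_b),\qquad \bar d=\max_{u,v\in K}D(u\|v).$$

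**Bilateral stages.** A mediator $h$ meets the other players in a fixed cyclic order. Let $\eta=(\eta_j)_{j\ne h}$ and $\eta_*=\min_{j\ne h}\eta_j$. If the mediator holds $u$ and her target $j$ holds $v$, both leave the stage with the belief
$$v+\frac\theta2(u-v),\qquad \theta=\max\{\theta'\in[0,1]:D(v+\theta'(u-v)\|v)\le\eta_j\}.$$
Starting from $q^0=\pi$, let $q^r$ be the profile after stage $r$ and $\theta_r$ the coefficient used in that stage. We define these for all $r$, as if the stages never stopped.

**Global consensus.** The original protocol $\Gamma$ stops after
$$\ell=\min\{r\ge0:d(q^r)\le\eta_*\}$$
stages. A final conference gives everyone the average of the current beliefs. The collective action $y(\pi,\eta)$ is the mean of $X$ under that average. The next lemma is essentially due to Tang and Ogaku (2026).

**Lemma 1.** *Let $\pi$ range over $K^n$ and $\eta$ over a compact set of positive vectors.*

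1. *Each $q^r$ and $\theta_r$ is continuous in $(\pi,\eta)$.*
2. *The sequence $d(q^r)$ is nonincreasing, and there is an $M$ such that $d(q^M)<\eta_*/2$ for all $(\pi,\eta)$.*
3. *Every stage after stage $\ell$ has coefficient $1$ and preserves the average belief. Hence $y$ is continuous, and stopping later than $\ell$ does not change it.*

**Conference cost and stopping rules.** Stage $r$ costs $2-\theta_r$ and the final conference costs $1$. The total cost under $\Gamma$ is therefore
$$B=1+\sum_{r=1}^M(2-\theta_r)\,\varphi\big(d(q^{r-1})/\eta_*\big),\qquad\varphi=\mathbf 1_{(1,\infty)}.\tag{1}$$
The *strict test* stops only when $d(q^r)<\eta_*$. Its cost $B^+$ is given by (1) with $\varphi=\mathbf 1_{[1,\infty)}$. Both costs are bounded, $B$ is lower semicontinuous, $B^+$ is upper semicontinuous, and $B\le B^+$. They differ only at a *tie*, meaning that $d(q^r)=\eta_*$ for some $r$.

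We consider three variants of $\Gamma$.

- **Extension, $\Gamma[e]$.** Let $e:K\to[0,\infty)$ be bounded and Borel. After stage $\ell$, the planner holds $\lfloor e(\pi_h)\rfloor$ or $\lceil e(\pi_h)\rceil$ further stages, with mean $e(\pi_h)$. The expected cost is $B+e(\pi_h)$.
- **Random threshold, $\Gamma_\delta$.** For $0<\delta\le1/2$, the planner draws $\zeta$ uniformly from $[1-\delta,1]$ and stops when $d(q^r)\le\zeta\eta_*$. The expected cost $B_\delta$ is (1) with $\varphi(x)=\Pr(\zeta<x)$. It is continuous and decreases pointwise to $B^+$ as $\delta\downarrow0$.
- **Tie rule, $\Gamma^\psi$.** Let $\psi:K\to[0,1]$ be Borel. The planner uses the strict test with probability $\psi(\pi_h)$ and the original test otherwise. The expected cost is $(1-\psi(\pi_h))B+\psi(\pi_h)B^+$.

All random draws are made after experiments are chosen. The variants condition only on beliefs and tolerances, as $\Gamma$ does. By Lemma 1, each produces the same action $y$ as $\Gamma$.

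## 3 Information acquisition

**Environment.** The planner first commits to a protocol and a share $\lambda\in[0,1]$. The players then simultaneously choose experiments from
$$\mathcal D=\Big\{\mu_i\in\Delta(K):\int\rho\,\mu_i(d\rho)=p\Big\}.$$
This set is convex, compact and metrizable in the weak topology. The realized posteriors are independent given the state and serve as initial beliefs. Thus state $k$ and posterior profile $\pi$ have joint law
$$w_k(\pi)\bigotimes_i\mu_i(d\pi_i),\qquad w_k(\pi)=p_k^{1-n}\prod_i\pi_i(k).\tag{2}$$

**Endogenous tolerance.** An experiment leaves residual risk $R(\mu_i)=\int\operatorname{Var}_\rho(X)\,\mu_i(d\rho)$ and induces the tolerance $\eta_i=H_i(R(\mu_i))$. We maintain the two assumptions of Tang and Ogaku (2026) throughout.

**Assumption 1.** Each $H_i$ is continuous, nondecreasing, and positive on $R(\mathcal D)$.

**Assumption 2.** The mediator is fully receptive: $H_h\ge\bar d$ on $R(\mathcal D)$.

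Tang and Ogaku state the second assumption as $\eta_h\ge d(\pi)$ almost surely under every profile. The two forms are equivalent, because the experiment supported on the vertices of $K$ minimizes $R$, and $\bar d$ is attained at a pair of vertices. Their stopping test includes $\eta_h$ in the minimum, which under Assumption 2 does not affect $\ell$.

We say that player $i$ has *constant tolerance* if $H_i$ is constant on $R(\mathcal D)$.

**Utilities.** With weights $r_i,\kappa_i>0$, define
$$L(\mu)=\mathbb E_\mu[(y-X)^2],\qquad c_i(\mu_i)=\kappa_i\int D(\rho\|p)\,\mu_i(d\rho).$$
Under a protocol with expected cost $b(\pi,\eta)$, player $i$ receives
$$U_i^\lambda(\mu)=-r_iL(\mu)-c_i(\mu_i)-\lambda\mathbf 1_{\{i=h\}}\mathbb E_\mu[b].$$

**Definition 1.** The game with strategy sets $\mathcal D$ and these utilities is denoted by $\mathcal G^\lambda(\cdot)$, with the protocol as its argument. A mixed strategy is a Borel probability measure on $\mathcal D$. A $\xi$-equilibrium is a profile at which no player can gain more than $\xi$ by deviating.

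An *economy* consists of all the data other than $\lambda$ and the stopping rule. A mixed strategy can differ in effect from its average experiment, since the tolerance is computed from the experiment actually drawn.

## 4 Existence Results

**Regularity.** Let $\sigma$ be a mixed profile of the nonmediators. For a bounded Borel cost $b$, the mediator's utility is $\int F_b(\rho;\sigma)\,\mu_h(d\rho)$, where
$$F_b(\rho;\sigma)=-\kappa_hD(\rho\|p)-\iint\sum_kw_k\big[r_h(y-x_k)^2+\lambda b\big]\,\mu_{-h}(d\pi_{-h})\,\sigma(d\mu_{-h}).$$
Here $\mu_{-h}(d\pi_{-h})$ is the product measure. The integrand is evaluated at $\pi=(\rho,\pi_{-h})$ and at the tolerances induced by $\mu_{-h}$.

**Lemma 2.** *The functions $L$ and $c_i$ are continuous. The function $F_b$ is jointly continuous if $b$ is continuous, and jointly upper semicontinuous if $b$ is lower semicontinuous. Replacing a mixed strategy of the mediator, or of a player with constant tolerance, by its average experiment changes no player's payoff against any strategies of the others.*

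**Lemma 3.** *Let $F$ be continuous on $K$, and let $\nu$ maximize $\int F\,d\nu$ over $\mathcal D$. There is an $\alpha\in\mathbb R^\tau$ with $\alpha\cdot\rho\ge F(\rho)$ on $K$ and equality on $\operatorname{supp}\nu$. Moreover, $\|\alpha\|\le C_0\|F\|_\infty$, where $C_0$ depends only on $p$ and $\varepsilon$.*

**Pure equilibrium at every share.** Our main result removes the reimbursement requirement.

**Proposition 1.** *Under Assumptions 1 and 2, every economy has a pure profile $\mu^*$ and an extension $\Gamma[e]$ with the following properties.*

1. *The profile $\mu^*$ is a Nash equilibrium of $\mathcal G^\lambda(\Gamma[e])$ for every $\lambda\in[0,1]$.*
2. *The function $e$ vanishes and is continuous at each point of $\operatorname{supp}\mu_h^*$. In particular, under $\mu^*$ the protocols $\Gamma[e]$ and $\Gamma$ hold the same conferences with probability one.*
3. *The mediator uses at most $\tau$ posteriors, and each other player uses at most $\tau+1$.*

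At $\lambda=0$ the two protocols induce the same game, so the existence theorem of Tang and Ogaku is a special case. At $\lambda=1$ the planner pays nothing, and obtains the information, meetings and decisions of a fully reimbursed equilibrium. By part 2, a small error in the mediator's posterior causes only a small expected extension.

The proof selects a maximizer of the potential at which the mediator's posteriors are linearly independent. Her conditional conference cost then agrees with a linear function on those posteriors. Wherever her cost falls below this function, the planner adds meetings to make up the difference. A linear function has the same expectation under every experiment, so she can no longer save conference costs by deviating.

**Minimal changes to the stopping test.** The next result does not rely on a threat of prolonged meetings.

**Proposition 2.** *Under Assumptions 1 and 2, the following hold for every $\lambda\in[0,1]$.*

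1. *For every $\delta\in(0,1/2]$, the game $\mathcal G^\lambda(\Gamma_\delta)$ has a Nash equilibrium.*
2. *For some tie rule $\psi$, the game $\mathcal G^\lambda(\Gamma^\psi)$ has a Nash equilibrium.*
3. *For every $\xi>0$, the unchanged game $\mathcal G^\lambda(\Gamma)$ has a $\xi$-equilibrium.*

*In each case the profile can be chosen so that the mediator and all players with constant tolerance use pure strategies. The remaining players may mix.*

The protocol $\Gamma_\delta$ requires no knowledge of the weights $r_i$ and $\kappa_i$.

**Small shares with the original protocol.** Suppose that all nonmediators have constant tolerance. Then $U_i^0(\mu)=\int f_i(\rho;\mu_{-i})\,\mu_i(d\rho)$, where
$$f_i(\rho;\mu_{-i})=-\kappa_iD(\rho\|p)-r_i\int\sum_kw_k(y-x_k)^2\,\mu_{-i}(d\pi_{-i})$$
is jointly continuous. Call $\alpha$ a *support vector* for $i$ at $\mu$ if $\alpha\cdot\rho\ge f_i(\rho;\mu_{-i})$ on $K$ and $\alpha\cdot p$ equals $i$'s best-response payoff at $\lambda=0$. Let $S_i(\mu)$ be the set of $\rho$ with $\alpha\cdot\rho=f_i(\rho;\mu_{-i})$ for some support vector. By Lemma 3, it contains every posterior used in a best response.

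**Proposition 3.** *Suppose that all nonmediators have constant tolerance and that, for every pure equilibrium $\mu$ of $\mathcal G^0(\Gamma)$, no initial profile in $\prod_iS_i(\mu)$ produces a tie. Then there is a $\lambda_0>0$ such that $\mathcal G^\lambda(\Gamma)$ has a pure Nash equilibrium for every $\lambda\in[0,\lambda_0]$.*

## 5 Examples of Nonexistence

Both examples have two equally likely states with $X=\pm1$, and the mediator is player $0$. We identify a belief with its mean $m$.

**Full reimbursement can be necessary.** The first example is a single economy in which every positive share fails.

**Proposition 4.** *There is a five-player, two-state economy satisfying Assumptions 1 and 2 such that $\mathcal G^\lambda(\Gamma)$ has no Nash equilibrium, pure or mixed, for any $\lambda\in(0,1]$. The tolerances may be taken constant, or of the form $H_i(z)=e^z/\gamma_i$ used in the numerical study of Tang and Ogaku.*

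Player 4 sets the stopping threshold and buys no information. Under full reimbursement, players $0,1,2,3$ choose posterior means $\pm0.012$, $\pm0.020$, $\pm0.019$ and $\pm0.015$. The threshold equals the divergence between players 2 and 3 when their signals disagree.

If these two players are at or within the threshold, the mediator shortens the conference by learning less. They respond by learning more, which takes them beyond it. If they are beyond the threshold, she shortens the conference by learning more. They respond by learning less, which brings them back within it. Their best responses are unique, so mixing does not help.

**Tie rules do not restore pure equilibria.** The second example has a different cause.

**Proposition 5.** *For every $\lambda\in(0,1]$, there are a two-player, two-state economy satisfying Assumptions 1 and 2 and a number $\xi>0$ such that $\mathcal G^\lambda(\Gamma^\psi)$ has no pure $\xi$-equilibrium for any tie rule $\psi$. This includes the original protocol, $\psi=0$.*

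Here the nonmediator effectively chooses between being well informed and intolerant, and being less informed and receptive. Against the intolerant choice, the mediator buys information in order to match his belief and avoid a meeting. That makes it worthwhile for him to listen. Once he listens, she has no reason to buy information.

The computational procedure of Tang and Ogaku searches for a pure $\xi$-equilibrium, and they note that their termination argument does not cover $\lambda>0$. Proposition 5 shows that there may be no such profile to find.

## 6 Future Work

For the original protocol, full reimbursement is the only policy that guarantees an equilibrium in every economy. A planner who can commit to off-path meetings needs no reimbursement.

Three questions remain. We do not know whether Proposition 4 holds with fewer players. We have not shown that the no-tie condition in Proposition 3 is generic. Finally, Proposition 1 selects one equilibrium and uses the primitives to do so. It would be useful to know when a stopping rule can make that equilibrium unique, and how much the planner must know about information costs.

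# Appendix

## A Proofs of Lemmas 1–3

**Lemma 1.** The function $\theta\mapsto D(v+\theta(u-v)\|v)$ is convex and vanishes at zero. The largest feasible $\theta$ is upper semicontinuous in $(u,v,\eta_j)$ because the constraint is closed. It is lower semicontinuous because, by convexity, every smaller value satisfies the constraint strictly. Part 1 follows by induction on $r$.

New beliefs lie in the convex hull of old ones, so joint convexity of $D$ makes $d(q^r)$ nonincreasing. Convexity also gives $\theta_r\ge\min\{1,\eta_*/\bar d\}$, so $\theta_r/2\ge\beta$ for a uniform $\beta>0$. After a full cycle, every belief puts weight at least $\beta^{n-1}$ on the mediator's belief at the start of that cycle. The diameter of the profile is therefore multiplied by at most $1-\beta^{n-1}$ in each cycle. Uniform continuity of $D$ on $K^2$ gives part 2.

After stage $\ell$, every target accepts the mediator's belief. Each later stage thus replaces two beliefs by their midpoint. The action $y$ can consequently be computed from the average of $q^M$, which proves part 3. ∎

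**Lemma 2.** The map $\mu_j\mapsto\mu_j\otimes\delta_{H_j(R(\mu_j))}$ is weakly continuous. Averaging against mixed strategies and taking finite products preserve weak continuity on compact metric spaces. The continuity statements now follow from (2), Lemma 1 and the Portmanteau theorem, with the mediator's factor taken to be $\delta_\rho$ in the case of $F_b$.

If $i=h$ or $i$ has constant tolerance, every payoff is the integral against $\mu_i$ of a bounded Borel function that does not depend on $\mu_i$. This gives the last statement. ∎

**Lemma 3.** The maximum of $\int F\,d\nu$ over probability measures on $K$ with mean $q$ is a finite concave function of $q$ that majorizes $F$. Since $p$ is in the relative interior of $K$, this function has a supporting affine function at $p$. On the simplex, we may write it as $\alpha\cdot\rho$. The continuous nonnegative function $\alpha\cdot\rho-F(\rho)$ has integral zero under the maximizer $\nu$, so it vanishes on $\operatorname{supp}\nu$.

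The vertices $v^1,\dots,v^\tau$ of $K$ form a basis of $\mathbb R^\tau$, and $p$ is a convex combination of them with positive weights. The inequalities $\alpha\cdot v^k\ge-\|F\|_\infty$ and $\alpha\cdot p\le\|F\|_\infty$ therefore give the bound on $\alpha$. ∎

## B Proof of Proposition 1

Following Tang and Ogaku, let
$$\Phi(\mu)=-L(\mu)-\sum_i c_i(\mu_i)/r_i.$$
This function is continuous on the compact set $\mathcal D^n$. A deviation by $i$ changes $U_i^0$ by $r_i$ times the change in $\Phi$. Hence every maximizer is an equilibrium at $\lambda=0$.

*(i) Selecting a maximizer.* Start from any maximizer, take $i\ne h$, and fix the other experiments and the value $z=R(\mu_i)$. All tolerances are then fixed, so $\Phi$ equals a constant plus $\int f\,d\mu_i$ for a continuous $f$.

By Carathéodory's theorem, some finitely supported probability measure has the same integrals of $\rho$, $\operatorname{Var}_\rho(X)$ and $f(\rho)$ as $\mu_i$. Maximize the integral of $f$ over nonnegative weights on its support, subject to mean $p$ and residual risk $z$. The mean constraint forces total mass one, so this is a bounded linear program with $\tau+1$ equations. An optimal basic solution has at most $\tau+1$ positive weights. Substituting it for $\mu_i$ gives another maximizer of $\Phi$. Do this for each nonmediator in turn.

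For the mediator, the risk constraint can be omitted, because $L$ does not depend on $\eta_h$. The columns of her linear program are the posteriors themselves. An optimal basic solution is thus supported on linearly independent vectors in $\mathbb R^\tau$. Call the resulting maximizer $\mu^*$. It satisfies part 3.

*(ii) Constructing the extension.* The mediator's conditional cost under $\Gamma$ is
$$C(\rho)=\int\sum_kw_k(\rho,\pi_{-h})\,B\big((\rho,\pi_{-h}),\eta\big)\,\mu_{-h}^*(d\pi_{-h}),$$
where $\eta$ is induced by $\mu^*_{-h}$. It is bounded and lower semicontinuous, and it does not depend on her experiment. By linear independence, there is an $\alpha\in\mathbb R^\tau$ with $\alpha\cdot\rho=C(\rho)$ on $\operatorname{supp}\mu_h^*$. Set
$$e(\rho)=\max\{0,\ \alpha\cdot\rho-C(\rho)\}.$$
This function is bounded, nonnegative and upper semicontinuous. It vanishes on $\operatorname{supp}\mu_h^*$ and is therefore continuous at those points. This proves part 2.

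*(iii) Checking incentives.* The extension does not change $y$, so each nonmediator has the same payoff function as at $\lambda=0$ and is best responding. For every $\mu_h\in\mathcal D$,
$$\int(C+e)\,d\mu_h\ge\int\alpha\cdot\rho\,\mu_h(d\rho)=\alpha\cdot p,$$
with equality at $\mu_h^*$. Thus $\mu_h^*$ both maximizes $U_h^0(\cdot,\mu_{-h}^*)$ and minimizes the expected conference cost. It is a best response for every $\lambda\in[0,1]$. ∎

## C Proof of Proposition 2

We use Glicksberg's (1952) theorem: a game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium. In all three parts, the assertion about pure strategies follows by averaging, using Lemma 2.

*Part 1.* The cost $B_\delta$ is continuous, so Glicksberg's theorem applies.

*Part 2.* For $m\ge2$, let $(\mu_h^m,\sigma^m)$ be an equilibrium under $\Gamma_{1/m}$ in which the mediator plays a pure strategy. Lemma 3 gives uniformly bounded vectors $\alpha^m$ with
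$$\alpha^m\cdot\rho\ge F_{B_{1/m}}(\rho;\sigma^m)\quad\text{on }K,$$
and with equality on $\operatorname{supp}\mu_h^m$. Pass to a subsequence along which $(\mu_h^m,\sigma^m,\alpha^m)\to(\mu_h,\sigma,\alpha)$. The nonmediators' payoffs are continuous and independent of the stopping rule. They therefore best respond at $(\mu_h,\sigma)$ under every tie rule.

We claim that
$$F_{B^+}(\rho;\sigma)\le\alpha\cdot\rho\ \text{ on }K,\qquad \alpha\cdot\rho\le F_B(\rho;\sigma)\ \text{ on }\operatorname{supp}\mu_h.\tag{C.1}$$
For $m\ge j$ we have $B_{1/m}\le B_{1/j}$, and so $\alpha^m\cdot\rho\ge F_{B_{1/j}}(\rho;\sigma^m)$. Let $m\to\infty$ using Lemma 2, and then $j\to\infty$ using bounded convergence. This proves the first inequality.

Each $\rho\in\operatorname{supp}\mu_h$ is a limit of points $\rho_m\in\operatorname{supp}\mu_h^m$. Since $B\le B_{1/m}$, we have $\alpha^m\cdot\rho_m\le F_B(\rho_m;\sigma^m)$. Upper semicontinuity of $F_B$ proves the second inequality.

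Suppress $\sigma$ and define
$$\psi(\rho)=\frac{F_B(\rho)-\alpha\cdot\rho}{F_B(\rho)-F_{B^+}(\rho)}\quad\text{if }F_B(\rho)>\alpha\cdot\rho,$$
with $\psi(\rho)=0$ otherwise. This function is Borel and, by (C.1), takes values in $[0,1]$. Under $\Gamma^\psi$, the mediator's payoff integrand is
$$(1-\psi)F_B+\psi F_{B^+}=\min\{F_B(\rho),\ \alpha\cdot\rho\}.$$
Every experiment therefore earns at most $\alpha\cdot p$. By (C.1), $\mu_h$ earns exactly this amount.

*Part 3.* For $i\ne h$, uniform continuity gives a finite set $\mathcal D_i'\subset\mathcal D$ such that every experiment of $i$ can be replaced by one in $\mathcal D_i'$ at a loss of at most $\xi$ against every opposing profile.

Each experiment of the mediator determines a vector of payoffs indexed by the finite set $\prod_{i\ne h}\mathcal D_i'$. These vectors form a bounded set. Choose a finite $\mathcal D_h'$ whose vectors form a $\xi$-net for this set in the maximum norm. Any mixed equilibrium of the resulting finite game is a $\xi$-equilibrium of $\mathcal G^\lambda(\Gamma)$. ∎

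## D Proof of Proposition 3

Suppose that $\lambda_m\to0$ and that no $\mathcal G^{\lambda_m}(\Gamma)$ has a pure equilibrium. Appendix C and Lemma 2 give pure profiles $\mu^m$, at which all nonmediators best respond, and uniformly bounded vectors $\alpha^m_h$ satisfying (C.1) at share $\lambda_m$.

If $F_B(\rho)\le\alpha_h^m\cdot\rho$ held on all of $K$, the mediator would also be best responding under $\Gamma$. So there is a $\pi_h^m$ with
$$F_{B^+}(\pi_h^m)\le\alpha_h^m\cdot\pi_h^m<F_B(\pi_h^m).$$
Because the two outer terms differ, there are $\pi_j^m\in\operatorname{supp}\mu_j^m$, for $j\ne h$, such that $\pi^m$ produces a tie. For each such $j$, Lemma 3 gives uniformly bounded support vectors $\alpha_j^m$ with $\alpha_j^m\cdot\pi_j^m=f_j(\pi_j^m;\mu_{-j}^m)$.

Take a subsequence along which $\mu^m\to\mu$, $\pi^m\to\pi$ and $\alpha_i^m\to\alpha_i$ for all $i$. Both $F_B$ and $F_{B^+}$ differ from $f_h$ by $O(\lambda_m)$, uniformly. Hence, for every $i$,
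$$\alpha_i\cdot\rho\ge f_i(\rho;\mu_{-i})\ \text{ on }K,\qquad\alpha_i\cdot p=U_i^0(\mu),\qquad\alpha_i\cdot\pi_i=f_i(\pi_i;\mu_{-i}).$$
So $\mu$ is an equilibrium of $\mathcal G^0(\Gamma)$ and $\pi\in\prod_iS_i(\mu)$. By Lemma 1, the set of profiles producing a tie is closed, so it contains $\pi$. This contradicts the hypothesis. ∎

## E Proof of Proposition 4

We first record some facts about the binary model. Beliefs range over $[-\bar m,\bar m]$, where $\bar m=1-2\varepsilon$, and experiments are the laws on this interval with mean zero. Since $\partial_m^2D(m\|m')=1/(1-m^2)$, Taylor's theorem gives
$$\frac{(m-m')^2}2\le D(m\|m')\le\frac{(m-m')^2}{2(1-\bar m^2)}.\tag{E.1}$$
Also $D(m\|0)=I(m^2)$, where
$$I(V)=\sum_{j\ge1}\frac{V^j}{2j(2j-1)},\qquad I'\ge\tfrac12,\qquad I''\ge\tfrac16.$$
Put $V_i=\int m^2\,\mu_i(dm)$. The weight in (2) is $\frac12\prod_i(1+Xm_i)$, so
$$\mathbb E[m_iX]=\mathbb E[m_i^2]=V_i,\qquad\mathbb E[m_im_j]=V_iV_j\quad(i\ne j).\tag{E.2}$$

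*(i) The economy.* Let $s=10^{-3}$ and $\bar m=21s$. The mediator meets players $1,2,3,4$ in that order. Define
$$(a_0^*,a_1^*,a_2^*,a_3^*)=s(12,20,19,15),\qquad V_i^*=(a_i^*)^2,\qquad\eta^\circ=d(a_2^*,-a_3^*).$$
Give players $0,1,2,3$ tolerances that are always at least $\bar d$. For player 4, require $H_4(1)=\eta^\circ$ and $H_4\ge0.99\,\eta^\circ$ on $R(\mathcal D)=[1-\bar m^2,1]$. These conditions can be met with constants and with functions $e^z/\gamma_i$.

For $0\le i\le3$, let
$$k_i=\frac{9-2\sum_{j\le3,\,j\ne i}V_j^*}{I'(V_i^*)}.$$
Since $I'\le0.51$ on $[0,\bar m^2]$, we have $k_i>17$ and hence $k_iI''>2$. Set
$$(r_0,\kappa_0)=Q\,(25,k_0),\qquad(r_i,\kappa_i)=(25,k_i)\ \ (i=1,2,3),\qquad(r_4,\kappa_4)=(1,10^7).$$
The large constant $Q$ is chosen in step (iv), independently of $\lambda$.

The *spread* of a profile is its largest belief minus its smallest. By (E.1), a spread of at most $33s$ passes the stopping test, and beliefs this close are accepted by everyone. A spread of at least $34.5s$ fails the test.

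*(ii) Player 4 buys no information.* Suppose $|m_4|\le s$. The first three stages produce the beliefs
$$b_1=\frac{m_0+m_1}2,\qquad b_2=\frac{b_1+m_2}2,\qquad b_3=\frac{b_2+m_3}2.$$
Since $|b_3-m_4|\le22s$, stage 4 produces $b_4=(b_3+m_4)/2$, with $|b_4|\le11s$. We have
$$|b_1-b_2|,\ |b_2-b_3|\le21s,\qquad|b_1-b_3|\le31.5s,\qquad|b_j-b_4|\le32s.$$
Thus $\ell\le4$, and every stage is a midpoint update. It follows that $B=1+\ell$ and $y=\frac15\sum_im_i$.

By (E.2), the expected loss from the action $\frac15\sum_im_i$ is
$$L^{\rm av}=1-\frac9{25}\sum_{i}V_i+\frac2{25}\sum_{i<j}V_iV_j.\tag{E.3}$$
Losses lie in $[0,4]$, and $\Pr(|m_4|>s)\le V_4/s^2$. So $L\ge L^{\rm av}-4V_4/s^2$, with $L=L^{\rm av}$ if $V_4=0$. Relative to $\delta_0$, an experiment of player 4 therefore reduces the loss by at most $(9/25+4/s^2)V_4$. It costs at least $10^7V_4/2$, which is larger when $V_4>0$. Hence $\delta_0$ is strictly dominant.

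In any equilibrium, then, $m_4=0$ and $\eta_*=\eta^\circ$. The tolerances of players $0,\dots,3$ never bind, so their mixed strategies can be replaced by their averages. It suffices to exclude pure equilibria among these four players. From now on, indices run over $\{0,1,2,3\}$.

*(iii) Best responses of players 1, 2 and 3.* By (E.3), such a player maximizes $\int g_i(m^2)\,\mu_i(dm)$, where
$$g_i(v)=\Big(9-2\sum_{j\ne i}V_j\Big)v-k_iI(v).$$
This function is strictly concave. The unique best response puts equal mass on $\pm a_i$, where $V_i=a_i^2$ maximizes $g_i$ on $[0,\bar m^2]$.

Equivalently, $V_i$ maximizes
$$P(V)=9\sum_iV_i-2\sum_{i<j}V_iV_j-\sum_ik_iI(V_i)$$
in coordinate $i$. The Hessian of $P$ is $-\operatorname{diag}(k_iI''-2)-2\,\mathbf 1\mathbf 1^\top$, which is negative definite. The choice of the $k_i$ gives $\nabla P(V^*)=0$. A coordinatewise maximizer of a differentiable concave function on a box is a global maximizer. So $V^*$ is the only coordinatewise maximizer of $P$ on $[0,\bar m^2]^4$.

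*(iv) Localization.* Put $\omega=\lambda/Q$. After division by $Q$ and removal of a constant, the mediator's payoff integrand is
$$g_0(m^2)-\omega C(m),$$
where $C(m)\in[1,5]$ is her conditional conference cost. The other experiments are symmetric, so this integrand is even. Its value at any $m$ is therefore attainable by putting equal mass on $\pm m$. Consequently, $\mu_0$ is concentrated on its global maximizers.

Let $\widehat V_0$ maximize $g_0$. Since $g_0''\le-2$, each maximizer $m$ of the integrand satisfies
$$(m^2-\widehat V_0)^2\le g_0(\widehat V_0)-g_0(m^2)\le4/Q.\tag{E.4}$$
Along any sequence of equilibria with $Q\to\infty$ and arbitrary shares, every limit point of $V$ is thus a coordinatewise maximizer of $P$, and so equals $V^*$.

Together with (E.4), this lets us fix $Q$ so that the following holds in every equilibrium, at every $\lambda\in(0,1]$:
$$|a_i-a_i^*|<s/10\quad(i=1,2,3),\qquad\big||m_0|-a_0^*\big|<s/10\quad\mu_0\text{-a.s.}\tag{E.5}$$

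*(v) The mediator's cost.* Let $\iota=1$ if $d(a_2,-a_3)\le\eta^\circ$, and $\iota=0$ otherwise. By symmetry, take $m_1>0$. The table lists the spreads at the magnitudes $a_i^*$, in units of $s$. After stage 1, players 0 and 1 hold $16s$ if $m_0>0$ and $4s$ if $m_0<0$.

| Signs of $(m_2,m_3)$ | Sign of $m_0$ | Initial | After stage 1 | After stage 2 | $\ell$ |
|---|---|---|---|---|---|
| $(+,+)$ | $+$ | 20 | | | $0$ |
| $(+,+)$ | $-$ | 32 | | | $0$ |
| $(+,-)$ | $+$ | 35 | 34 | 32.5 | $2-\iota$ |
| $(+,-)$ | $-$ | 35 | 34 | 26.5 | $2-\iota$ |
| $(-,+)$ | $+$ | 39 | 35 | 17.5 | $2$ |
| $(-,+)$ | $-$ | 39 | 34 | 22.5 | $2-\iota$ |
| $(-,-)$ | $+$ | 39 | 35 | 31 | $2$ |
| $(-,-)$ | $-$ | 39 | 23 | | $1$ |

Within the region (E.5), each spread changes by less than $0.2s$. At each entry 34, the extreme beliefs are those of players 2 and 3. By joint convexity and symmetry of $D$, the test there is passed exactly when $\iota=1$. The last column is therefore valid throughout the region.

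Let $z=(\pm a_1,\pm a_2,\pm a_3)$. Given $m_0=m$, the probability of $z$ is
$$\tfrac18\big[1+z_1z_2+z_1z_3+z_2z_3+m\,W(z)\big],\qquad W(z)=z_1+z_2+z_3+z_1z_2z_3.$$
Hence $C$ is affine on the interval $|m-a_0^*|<s/10$. Pairing $z$ with $-z$ shows that its slope is
$$\chi=\frac18\sum_{z:\,z_1>0}W(z)\big[\ell(+,z)-\ell(-,z)\big],$$
where the first argument of $\ell$ is the sign of $m_0$. The table and (E.5) give
$$\chi=\begin{cases}\frac18(a_1-a_2-a_3+a_1a_2a_3)<0,&\iota=0,\\[2pt]\frac14(a_1-a_2)>0,&\iota=1.\end{cases}\tag{E.6}$$

*(vi) The contradiction.* For $\mu_0$-almost every $m$, the first-order condition is $g_0'(m^2)=\omega\chi/(2|m|)$. Since $g_0'$ is monotone and $V_0$ is the average of $m^2$, the derivative $\partial_0P(V)=g_0'(V_0)$ has the sign of $\chi$. For $i=1,2,3$, optimality gives $\partial_iP(V)=0$.

Put $\Delta_i=V_i-V_i^*$ and $S=\sum_i\Delta_i$. By the mean value theorem and $k_iI''>2$, there are numbers $e_i>0$ with
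$$\partial_iP(V)=-2S-e_i\Delta_i\qquad(0\le i\le3).$$
Thus $\Delta_i=-2S/e_i$ for $i=1,2,3$, and $\Delta_0=S\big(1+\sum_{i=1}^32/e_i\big)$. It follows that $\partial_0P(V)$, $\Delta_2$ and $\Delta_3$ all have the sign of $-S$. In particular, $\Delta_2$ and $\Delta_3$ have the sign of $\chi$.

The function $d(a_2,-a_3)$ is strictly increasing in both magnitudes. If $\iota=1$, then (E.6) gives $a_2>a_2^*$ and $a_3>a_3^*$, so $\iota=0$. If $\iota=0$, it gives $a_2<a_2^*$ and $a_3<a_3^*$, so $\iota=1$. No equilibrium exists for any $\lambda\in(0,1]$. ∎

## F Proof of Proposition 5

We use the binary model with $\bar m=s$, for a small $s$. Write the two beliefs as $m_0=su$ and $m_1=sv$. Regard $\mu_0$ and $\mu_1$ as mean-zero laws of $u$ and $v$ on $[-1,1]$, and let $V_0$ and $V_1$ now denote their second moments.

*(i) A limiting payoff.* For $t\in[0,3]$, let $c$ be the point of $[-t,t]$ nearest to $u-v$, and define the continuous function
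$$g(\mu_0,\mu_1,t)=\iint\Big(v^2+uc-\frac{c^2}4\Big)\,d\mu_0\,d\mu_1.$$
Directly from the definition,
$$|g-V_1|\le2t,\qquad g=\tfrac34(V_0+V_1)\ \text{ if }t\ge2.\tag{F.1}$$
We need two further facts.

First, for fixed $\mu_0$ and $t$, the unique maximizer of $g$ is $\mu_1=\nu:=\frac12(\delta_{-1}+\delta_1)$. To see this, let $f(v)=\int(uc-c^2/4)\,d\mu_0$. The derivative of the integrand in $v$ is either $0$ or $-(u+v)/2$. Hence $f$ is Lipschitz, with $|f'(v)|\le(1+|v|)/2<1$ almost everywhere on $(-1,1)$. For $|v|<1$, this gives $|f(v)-f(\pm1)|<1\mp v$, and so
$$f(v)-\tfrac{1+v}2f(1)-\tfrac{1-v}2f(-1)<1-v^2.$$
Thus $v^2+f(v)$ lies strictly below its chord on $(-1,1)$, which proves the claim.

Second,
$$g\le\tfrac34(1+V_1),\tag{F.2}$$
with equality only if $|u|=1$ and $c=u-v$ almost surely. Indeed, since $\iint uv\,d\mu_0\,d\mu_1=0$, we have $g=\frac34V_1+\iint N\,d\mu_0\,d\mu_1$, where
$$N=uc-\frac{c^2}4+\frac{uv}2+\frac{v^2}4=\frac34u^2+\Big(\frac{u+v}2\Big)^2-\Big(u-\frac c2\Big)^2.$$
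The number $u-c/2$ lies between $u$ and $(u+v)/2$. There are three cases.

- If $|v|\le|u|$, then $N\le\frac34u^2$, with equality only when $c=u-v$.
- If $|v|>|u|$ and $uv>0$, then $(u-c/2)^2\ge u^2$, so $N\le(2uv+v^2)/4<\frac34$.
- If $|v|>|u|$ and $uv\le0$, then $N\le\frac34u^2+\frac14(1-|u|)^2<\frac34$.

This proves (F.2) and its equality condition.

*(ii) The economy.* If $V_1\le1/3$, then $g\le1$. Equality would require $V_1=1/3$, $\mu_0=\nu$, and $t\ge1+|v|$ almost surely. This forces $t\ge1+1/\sqrt3>3/2$. By compactness and continuity, there are therefore $A_2\in(1/3,1/2)$ and $g^*<1$ such that
$$g\le g^*\quad\text{whenever }V_1\le A_2\text{ and }t\le3/2.\tag{F.3}$$
Fix $A_1\in(1/3,A_2)$, and choose $k\in(0,1/4)$ with
$$1-2k>g^*,\qquad\tfrac34(1+A_1)>1+8k.\tag{F.4}$$
Let $T(V)$ equal $3$ for $V\le A_1$, equal $k$ for $V\ge A_2$, and be linear in between. Give the mediator a constant tolerance of at least $\bar d$, and set
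$$H_1(z)=\frac{s^2}2\,T\Big(\frac{1-z}{s^2}\Big)^2,\qquad(r_0,\kappa_0)=\Big(1,\frac{2k\lambda}{s^2}\Big),\qquad(r_1,\kappa_1)=(s^{-2},1).$$
Assumptions 1 and 2 hold. Since $R(\mu_1)=1-s^2V_1$, player 1 has tolerance $s^2t^2/2$ with $t=T(V_1)$.

*(iii) Payoffs for small $s$.* There is at most one bilateral stage, and $y=s(v+\theta(u-v)/2)$. By (E.1),
$$\min\{|u-v|,\ t\sqrt{1-s^2}\}\le\theta|u-v|\le\min\{|u-v|,\ t\},$$
so $\theta(u-v)=c+O(s^2)$.

Let $b\in[0,2]$ be the expected cost of the bilateral stage under an arbitrary tie rule. Again by (E.1),
$$b=0\ \text{ if }|u-v|<t\sqrt{1-s^2},\qquad b\ge\underline b:=\Big(2-\frac t{|u-v|}\Big)\mathbf 1_{\{|u-v|>t\}}.\tag{F.5}$$
The function $\underline b$ is lower semicontinuous in $(u,v,t)$.

Formula (2) gives $1-L=\iint[2y(m_0+m_1)-y^2(1+m_0m_1)]\,d\mu_0\,d\mu_1$. Therefore, uniformly over profiles and tie rules,
$$U_1^\lambda=-s^{-2}+g(\mu_0,\mu_1,T(V_1))+O(s^2),$$
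$$U_0^\lambda=-1-\lambda-\lambda\Big[kV_0+\iint b\,d\mu_0\,d\mu_1\Big]+O(s^2).\tag{F.6}$$

*(iv) The contradiction.* Suppose that, along a sequence $s\to0$, there are pure $s$-equilibria under some tie rules. Pass to a weak limit $(\mu_0,\mu_1)$, and let $V_0$, $V_1$ and $t=T(V_1)$ refer to this limit. Then $\mu_1$ maximizes player 1's limiting payoff, taking account of the dependence of $t$ on the experiment. The deviation $\nu$ and (F.1) show that $g\ge1-2k$.

*Case 1: $V_1\le A_2$.* By (F.3) and (F.4), $t>3/2$. Also $V_0>0$, since $u=0$ would give $g\le V_1<1/2<1-2k$. For small $s$, the mediator can deviate to $\delta_0$, which makes $b=0$ surely by (F.5). By (F.6), she gains at least $\lambda kV_0-o(1)$. This exceeds $s$ for small $s$, a contradiction.

*Case 2: $V_1>A_2$.* Now $t=k$, which is also the value induced by $\nu$. The first fact in step (i) gives $\mu_1=\nu$.

If the mediator deviates to $\nu$, the product-measure probability that $|u-v|<k/2$ tends to $1/2$. On this event $b=0$ for small $s$, and elsewhere $b\le2$. The bracket in (F.6) is thus at most $1+k+o(1)$ under the deviation. Approximate optimality, (F.5) and lower semicontinuity now give
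$$\iint\underline b\,d\mu_0\,d\nu\le1+k.$$

If $|u|<1-k$, then
$$\int\underline b\,d\nu=2-\frac k{1-u^2}\ge2-\frac1{2-k}\ge\frac43.$$
For all other $u$, the farther endpoint alone contributes at least $1-k/2$. It follows that $\mu_0(|u|<1-k)\le9k/2$, and so
$$V_0\ge(1-k)^2-9k/2\ge1-7k.$$

Player 1's limiting payoff is at most $1+2k$ by (F.1). An experiment with second moment $A_1$ has $t=3$ and, by (F.1) and (F.4), earns
$$\tfrac34(V_0+A_1)\ge\tfrac34(1+A_1)-6k>1+2k.$$
This contradicts the optimality of $\mu_1$.

Hence, for every sufficiently small $s$, no tie rule admits a pure $s$-equilibrium. Fix such an $s$ and take $\xi=s$. ∎
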